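# A Short Proof of the Perturbation Bound for Rank-Truncated CUR Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the Hamm–Huang error bound for CUR approximations of a noisy rank $k$ matrix, in which the intersection of the chosen columns and rows is truncated to rank $k$. The error is written exactly as a sum of four products, and each is bounded directly, with no perturbation theory for pseudoinverses. The bound holds in every normalized unitarily invariant norm, provided the noise on the intersection has spectral norm below the $k$-th singular value of the noiseless intersection. The original conference statement has two misprints, each of which makes it false. We prove the corrected statement, with smaller constants and a weaker hypothesis.**

## I. Introduction

Data matrices are often modeled as $\tilde A=A+E$, where $A$ has small rank $k$ and $E$ is noise. A *CUR approximation* estimates $A$ from a column submatrix $\tilde C$ and a row submatrix $\tilde R$ of $\tilde A$, so that its factors keep the meaning of the data [3], [8]. One inexpensive choice is $\tilde C\tilde U_k^\dagger\tilde R$, where $\tilde U_k$ is the rank $k$ truncated Singular Value Decomposition (SVD) of the intersection $\tilde U$ of $\tilde C$ and $\tilde R$. Two questions arise:

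- How far is $\tilde C\tilde U_k^\dagger\tilde R$ from $A$?
- How much perturbation theory is needed to find out?

Hamm and Huang answered the first question, for small noise on the intersection, in [4, Theorem IV.3]. Their proof is in [5], and a version with better constants is [6, Theorem 4.6]. They first derive a preliminary inequality that still contains the norms of $\tilde U_k^\dagger$ and of its products with columns and rows. Further lemmas then estimate these norms, using identities for exact CUR decompositions and Stewart's perturbation theorem for pseudoinverses [14]. Stewart's theorem introduces a norm-dependent constant $\mu\in[1,3]$. A related bound of Pan et al. [12] also compares two pseudoinverses, and Huang's recent local analysis [7] expands both the truncated SVD and the pseudoinverse.

Here we address the second question. We write $\tilde C$ and $\tilde R$ as multiples of the *noisy* intersection $\tilde U$, plus residuals of the size of the noise. After one multiplication, $\tilde U_k^\dagger$ has been absorbed by $\tilde U$ everywhere except in a term quadratic in the noise. The preliminary inequality, the lemmas that follow it, and Stewart's theorem are then all unnecessary. The complete argument is Lemma II.1, Proposition III.1 and Theorem IV.1, each proved in a few lines.

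The ingredients have precedents. Mikhalev and Oseledets make such a substitution for other skeleton approximations [9, proofs of Theorems 4.5 and 4.6], and Park and Nakatsukasa absorb a truncated pseudoinverse into a projection [13, Appendix C]. Weyl's inequality is used to bound the pseudoinverse of the intersection in [12, Lemma 4.3] and in [7]. Our contribution is to make the substitution on both sides of $\tilde U_k^\dagger$ at once, and to read the theorem off the resulting identity.

One caution concerns the statement itself. As printed, [4, Theorem IV.3] interchanges the row noise and the column noise, and has $\|A^\dagger\|_2$ in a denominator where $\|U^\dagger\|_2$ belongs. Section V gives a counterexample for each misprint. We prove the statement with both corrected as in [6], and we also recover [6, Theorem 4.6].

## II. Exact CUR Decomposition

We first fix notation. Let $A$ be a real or complex $m\times n$ matrix of rank $k\ge1$. For sets $I$ and $J$ of row and column indices, put $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$. The Moore–Penrose pseudoinverse of $B$ is $B^\dagger$, and its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$.

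The symbol $\|\cdot\|$ denotes any unitarily invariant norm, applied to matrices of different sizes by padding with zeros. It is normalized to agree with the spectral norm $\|\cdot\|_2$ on rank one matrices. This covers the norms of [4]–[6], including all Schatten norms. We use without comment the standard inequalities
$$\|B\|_2\le\|B\|,\qquad \|B_1BB_2\|\le\|B_1\|_2\,\|B\|\,\|B_2\|_2 .$$

Finally, set
$$X=AR^\dagger,\qquad Y=C^\dagger A,\qquad \alpha=\|X\|_2,\qquad\beta=\|Y\|_2 .$$
The following is a form of the classical exact decomposition [3].

**Lemma II.1.** *If $\operatorname{rank}(U)=k$, then $C=XU$, $R=UY$ and $A=XUY$.*

*Proof.* Both $R$ and $C$ contain $U$, so both have rank $k$. Hence $R$ has the row space of $A$ and $C$ has its column space, which gives $A=AR^\dagger R=XR$ and $A=CC^\dagger A=CY$. Keeping the columns $J$ in the first equation gives $C=XU$. Keeping the rows $I$ in the second gives $R=UY$. Thus $A=XR=XUY$. □

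## III. Rank Truncation and CUR Approximations

Now let $\tilde A=A+E$ with $E$ arbitrary. Write $E_I=E(I,:)$, $E_J=E(:,J)$ and $E_{I,J}=E(I,J)$, so that the observed submatrices are
$$\tilde C=C+E_J,\qquad \tilde R=R+E_I,\qquad \tilde U=U+E_{I,J}.$$
Let $\tilde U_k$ be a truncated SVD of $\tilde U$ of order $k$, with ties broken arbitrarily. It is immediate from the SVD that
$$P=\tilde U\tilde U_k^\dagger\quad\text{and}\quad Q=\tilde U_k^\dagger\tilde U$$
are orthogonal projections, and that $\tilde U\tilde U_k^\dagger\tilde U=\tilde U_k$.

**Proposition III.1.** *Suppose that $\operatorname{rank}(U)=k$, and let $F=E_J-XE_{I,J}$ and $H=E_I-E_{I,J}Y$. Then*
$$\tilde C\tilde U_k^\dagger\tilde R-A=X(\tilde U_k-U)Y+XPH+FQY+F\tilde U_k^\dagger H. \tag{1}$$

*Proof.* By Lemma II.1, $\tilde C=X\tilde U+F$ and $\tilde R=\tilde UY+H$. Multiply out $(X\tilde U+F)\,\tilde U_k^\dagger\,(\tilde UY+H)$ and subtract $A=XUY$. □

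## IV. Perturbations of CUR Decompositions

To estimate (1) we need two textbook facts about matrices $B$ and $Z$ of the same size:

- Eckart–Young–Mirsky [1], [10]: if $B_k$ is a truncated SVD of $B$ of order $k$ and $\operatorname{rank}(Z)\le k$, then $\|B-B_k\|\le\|B-Z\|$.
- Weyl [2, Corollary 8.6.2]: $\sigma_k(B+Z)\ge\sigma_k(B)-\|Z\|_2$.

**Theorem IV.1.** *Let $A$ have rank $k$, and suppose that $\sigma_k(U)>\|E_{I,J}\|_2$. Then*
$$\begin{aligned}\|A-\tilde C\tilde U_k^\dagger\tilde R\|\le{}&\alpha\|E_I\|+\beta\|E_J\|+4\alpha\beta\|E_{I,J}\|\\&+\frac{(\|E_J\|+\alpha\|E_{I,J}\|)(\|E_I\|+\beta\|E_{I,J}\|)}{\sigma_k(U)-\|E_{I,J}\|_2}.\end{aligned}\tag{2}$$

*Proof.* Since $\sigma_k(U)>0$, the matrix $U$ has rank $k$, and (1) applies. The two facts above give
$$\|\tilde U_k-U\|\le\|\tilde U_k-\tilde U\|+\|\tilde U-U\|\le2\|E_{I,J}\| \tag{3}$$
and $\|\tilde U_k^\dagger\|_2=1/\sigma_k(\tilde U)\le1/(\sigma_k(U)-\|E_{I,J}\|_2)$. The four terms of (1) therefore have norms at most
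$$2\alpha\beta\|E_{I,J}\|,\qquad\alpha\|H\|,\qquad\beta\|F\|,\qquad\frac{\|F\|\,\|H\|}{\sigma_k(U)-\|E_{I,J}\|_2}.$$
Add these, using $\|F\|\le\|E_J\|+\alpha\|E_{I,J}\|$ and $\|H\|\le\|E_I\|+\beta\|E_{I,J}\|$. □

The estimate of Hamm and Huang is a termwise weakening of (2).

**Corollary IV.2** ([4, Theorem IV.3], corrected). *Let $A$ have rank $k$, let $\mu\ge1$, and suppose that $\sigma_k(U)>2\mu\|E_{I,J}\|$. Then*
$$\begin{aligned}\|A-\tilde C\tilde U_k^\dagger\tilde R\|\le{}&\frac{\|U^\dagger\|}{1-2\mu\|U^\dagger\|_2\|E_{I,J}\|}\Big\{2\|E_{I,J}\|\big[\|E_I\|\|AR^\dagger\|+\|E_J\|\|C^\dagger A\|\\&\qquad+2\|E_{I,J}\|\|AR^\dagger\|\|C^\dagger A\|\big]+\|E_I\|\|E_J\|\Big\}\\&+\|AR^\dagger\|\|E_I\|+\|C^\dagger A\|\|E_J\|+6\|AR^\dagger\|\|C^\dagger A\|\|E_{I,J}\|.\end{aligned}\tag{4}$$

*Proof.* Theorem IV.1 applies, and $\alpha\le\|AR^\dagger\|$, $\beta\le\|C^\dagger A\|$. The numerator in (2) equals
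$$\|E_{I,J}\|\big[\alpha\|E_I\|+\beta\|E_J\|+\alpha\beta\|E_{I,J}\|\big]+\|E_I\|\|E_J\|,\tag{5}$$
which is at most the expression in braces. Since $\|U^\dagger\|_2=1/\sigma_k(U)$,
$$\frac1{\sigma_k(U)-\|E_{I,J}\|_2}=\frac{\|U^\dagger\|_2}{1-\|U^\dagger\|_2\|E_{I,J}\|_2}\le\frac{\|U^\dagger\|}{1-2\mu\|U^\dagger\|_2\|E_{I,J}\|}.\qquad\square$$

This completes the proof of the main result. The rest of the section records some complements, none of which is needed above.

*Singular vectors.* Let $A=W\Sigma V^*$ be a compact SVD, and put $W_I=W(I,:)$ and $V_J=V(J,:)$. When $\operatorname{rank}(U)=k$, both have full column rank. Then $R^\dagger=V\Sigma^{-1}W_I^\dagger$ and $X=WW_I^\dagger$, so $\alpha=\|W_I^\dagger\|_2$. Likewise $\beta=\|V_J^\dagger\|_2$. Keeping the coefficient $4$ and the numerator (5) in the preceding proof now gives [6, Theorem 4.6].

Moreover, $A=XUY$ implies $\sigma_k(A)\le\alpha\beta\,\sigma_k(U)$. So if $\sigma_k(U)>2\|E_{I,J}\|_2$, then (2) yields
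$$\|A-\tilde C\tilde U_k^\dagger\tilde R\|\le(\alpha+\beta+4\alpha\beta)\|E\|+2\alpha\beta(1+\alpha)(1+\beta)\|A^\dagger\|_2\|E\|^2 .$$
If $W_I$ has maximal volume among the $|I|\times k$ submatrices of $W$, then $\alpha^2\le1+k(m-|I|)/(|I|-k+1)$, and similarly for $V_J$ and $\beta$ [9], [11]. This recovers the estimate $O(\|E\|+\|A^\dagger\|\|E\|^2)$ given in [4] for that choice.

*The printed denominator.* The denominator in [4] is $1-2\mu\|A^\dagger\|_2\|E_{I,J}\|$. It is valid if one adds the assumption $\|E_I\|\|E_J\|\le\alpha\beta\,\sigma_k(U)^2$ to Corollary IV.2. This assumption holds whenever $\|E\|\le\sigma_k(U)$, because $\alpha,\beta\ge1$.

To see the validity, write $\sigma=\sigma_k(U)$ and $\delta=\|E_{I,J}\|<\sigma/2$. Apply $1/(\sigma-\delta)\le2/\sigma$ to the first summand of (5), and $1/(\sigma-\delta)\le1/\sigma+2\delta/\sigma^2$ to the second. The extra term is at most $2\alpha\beta\delta$, which raises the coefficient $4$ to $6$. Thus (4) holds with denominator $1$. It then holds with the printed denominator, which lies in $(0,1]$ since $\sigma_k(U)\le\sigma_k(A)$.

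*The coefficient $4$.* Huang [7, Section 3.5] observed that the derivative of the error satisfies the linear part of (2) with $1$ in place of $4$. Regrouping (1) gives a version of this for finite noise.

**Proposition IV.3.** *Under the assumptions of Theorem IV.1, the coefficient $4$ in (2) may be replaced by $1+\min\{1,\,4\|E_{I,J}\|_2/\sigma_k(U)\}$.*

*Proof.* Put $\Delta=E_{I,J}$ and $M=\tilde U_k-U-P\Delta-\Delta Q$. The first three terms of (1) sum to $XPE_I+E_JQY+XMY$, so it suffices to bound $\|M\|$. First,
$$M=(\tilde U_k-\tilde U)+(\tfrac12\mathrm{Id}-P)\Delta+\Delta(\tfrac12\mathrm{Id}-Q).$$
The matrices $\frac12\mathrm{Id}-P$ and $\frac12\mathrm{Id}-Q$ have spectral norm $\frac12$, and $\|\tilde U_k-\tilde U\|\le\|\Delta\|$. Hence $\|M\|\le2\|\Delta\|$.

Second, let $P^\perp=\mathrm{Id}-P$ and $Q^\perp=\mathrm{Id}-Q$. From $P\tilde U=\tilde UQ=P\tilde UQ=\tilde U_k$ we get $M=-P\Delta Q-P^\perp UQ^\perp$. Since $U=UU^\dagger U$, $P^\perp\tilde U_k=0$ and $\tilde U_kQ^\perp=0$,
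$$P^\perp UQ^\perp=P^\perp(U-\tilde U_k)\,U^\dagger\,(U-\tilde U_k)Q^\perp .$$
Using (3) in both $\|\cdot\|_2$ and $\|\cdot\|$ gives $\|M\|\le\|\Delta\|+4\|\Delta\|_2\|\Delta\|/\sigma_k(U)$. □

## V. Examples

Here we show that both corrections to [4] are necessary, and we test the sharpness of (2). We use the spectral norm and take $k=1$, $I=J=\{1\}$, $0\le d<1$, and real matrices
$$A=\begin{pmatrix}1&s\\t&st\end{pmatrix},\qquad E=\begin{pmatrix}-d&p\\q&0\end{pmatrix}.$$
Then $U=1$, $\alpha=\sqrt{1+t^2}$, $\beta=\sqrt{1+s^2}$, $\|A^\dagger\|_2=1/(\alpha\beta)$, and
$$\tilde C\tilde U_1^\dagger\tilde R-A=\begin{pmatrix}-d&p\\q&\dfrac{(s+p)(t+q)}{1-d}-st\end{pmatrix}.\tag{6}$$

**Example 1.** The bound printed in [4] pairs $\|AR^\dagger\|$ with $\|E_J\|$ and $\|C^\dagger A\|$ with $\|E_I\|$. Take $s=d=q=0$, $t=1$ and $p>0$. Then $E_J=0$ and $E_{I,J}=0$, so the printed bound is $\beta\|E_I\|_2=p$. By (6), the error is $\sqrt2\,p$. The printed pairing therefore fails even for arbitrarily small noise, while (2) holds with equality.

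**Example 2.** Take $s=t=3$, $d=1/10$ and $p=q\to\infty$. By symmetry the pairing plays no role, and $\sigma_1(U)>2\mu d$ for every $\mu\in[1,3]$. By (6), the error is at least $p^2/0.9+O(p)$. With the printed denominator, the bound is
$$\frac{p^2}{1-2\mu/100}+O(p)\le\frac{p^2}{0.94}+O(p).$$
So that denominator is not valid without a further assumption.

**Example 3.** Fix $a,b\ge0$ and $0<d<1$. Take $s=t$, $p=at$ and $q=bt$, and let $t\to\infty$. The last entry of (6) is
$$t^2\left[a+b+d+\frac{(a+d)(b+d)}{1-d}\right].$$
Up to $O(t)$, this is the right-hand side of (2) with $1$ in place of $4$. Hence that coefficient cannot be taken below $1$, the value which Proposition IV.3 approaches as $\|E_{I,J}\|_2/\sigma_k(U)\to0$. Also, for fixed $t>0$ the error is unbounded as $d\to1$, so the threshold $\sigma_k(U)$ in Theorem IV.1 cannot be raised.
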